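# Understanding What Differentially Private Training Cannot Learn: The Long Tail Is the Convex Hull of Rare Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks owe part of their accuracy on atypical inputs to memorization, and differentially private training loses much of that accuracy. Existing theory explains the loss in particular data models. It does not say which test inputs are lost on a given training set, or whether a better algorithm could keep them.

We study this question for arbitrary training sets in the overparameterized regime, where test inputs lie away from the span of the training inputs. Call a vector $k$-rare if it is orthogonal to all but $k$ training inputs. The *tail norm* of a vector is the least total length of $k$-rare vectors whose sum has the same inner products with the training set.

We prove that the prediction probabilities of every $(\epsilon,\delta)$-private rotation-equivariant learner, including DP-SGD at any width and depth, are Lipschitz in this norm up to a small additive term, with $k$ of order $\log(1/\delta)/\epsilon$. We also prove a converse on every training set. For constant $\epsilon$, the tail norm thus decides whether two test inputs, or two convex regions, can be privately separated, up to a factor $O(\log^{3/2}(1/\delta))$ and a constant power of $\delta$. No distributional assumption is needed. As an application, in the class-dependent noise model of Zhang et al. (2026), every such learner treats the noise as if it were isotropic, however large the noise correlation ratio is.

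## 1 Introduction

Overparameterized networks fit individual training examples, and this helps them at test time. Feldman (2020) traced the benefit to subpopulations that appear only a few times in the data. Xu and Chen (2025) found a second mechanism: when the noise in an input depends on its class, memorized training noise helps to classify new inputs.

Differential privacy (DP) (Dwork et al., 2006) restricts the dependence of a model on any one example. Models trained with DP-SGD (Abadi et al., 2016) accordingly lose the most accuracy on atypical inputs and small groups (Carlini et al., 2019; Bagdasaryan et al., 2019).

For rare subpopulations, group privacy explains the loss. The second mechanism is harder, because every example of a class carries information about its noise distribution. Zhang et al. (2026) studied it for two-layer CNNs trained by DP-SGD. They gave upper bounds on the error over a whole class and over its long tail, and observed that privacy noise degrades the second bound faster. Upper bounds cannot show that an algorithm fails, and they say nothing about other algorithms. Their long tail is also defined through a particular trained network. This leaves a basic question open:

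> Given a training set, which distinctions between test inputs can a private learner make?

We show that the answer is geometric. A feature can be present in every training example and still be a sum of rare features of small total length. Private learners that have no preferred basis cannot use such a feature. For pairs of test inputs and constant $\epsilon$, this is the only obstruction, up to logarithmic factors.

Our contributions are the following.

- **A Lower Bound on Every Training Set.** The predictions of every equivariant private learner are Lipschitz in the tail norm (Theorem 1). The training set may contain duplicates, clusters and linear dependencies. The test inputs may be chosen after seeing it.
- **A Converse and a Characterization.** Convex regions that are far apart in the tail norm are separated by a private linear classifier (Theorem 2). The tail norm therefore characterizes private separability instance by instance (Theorem 3).
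- **Consequences for Class-Dependent Noise.** Under the near-orthogonality condition of Zhang et al. (2026), an equivariant private learner gains almost nothing from the direction of the test noise, even on their $L$-long-tailed data (Theorem 4).

## 2 Related Work

**Theoretical Studies of Memorization.** Feldman (2020) showed that fitting rare examples can be necessary for accuracy, and derived a cost of privacy from this. Brown et al. (2021) and Feldman et al. (2025) proved that accurate learners must retain many bits about their training data in certain cluster problems, which also gives lower bounds for DP. See arXiv:2612.46744 for recent related work. The bounds of Brown et al. and Feldman et al. average over a specified prior and a random sample. Ours hold for each training set.

**Theory of Differentially Private Learning.** Fingerprinting lower bounds (Bun et al., 2014) use randomly generated instances. Gaucher et al. (2026) show, under a prior on the covariance, that private mean estimators cannot exploit unknown low-dimensional structure from few samples. Instance-wise bounds based on inverse sensitivity (Asi and Duchi, 2020) compare datasets that differ in few records. The comparisons we need can involve all the records.

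On the positive side, a margin gives dimension-independent guarantees (Nguyen et al., 2020; Bassily et al., 2022), and redundantly spanned subspaces can be released exactly (Singhal and Steinke, 2021). Our converse combines the latter idea with propose-test-release (Dwork and Lei, 2009).

**Privacy and Fairness.** Sanyal et al. (2022) proved that privacy and accuracy force unfairness on certain long-tailed distributions. Xu and Chen (2026) related the disparate impact of DP-SGD to feature-to-noise ratios. The work closest to ours is Zhang et al. (2026), discussed in Remark 4.

**Symmetry in Lower Bounds.** Rotation equivariance is a known source of non-private lower bounds (Ng, 2004; Li et al., 2021). Harmonic analysis of spherical averages appears in communication complexity (Klartag and Regev, 2011). Symmetrization followed by Bernstein's inequality is the classical polynomial method (Paturi, 1992). The tail norm is an atomic norm in the sense of Chandrasekaran et al. (2012). To our knowledge, its connection to privacy is new.

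## 3 Problem Setup

**Notations.** We write $\|\cdot\|_2$ for the Euclidean norm, $P_V$ for the orthogonal projection onto $V$, $\mathrm{TV}$ for total variation distance, and $\Phi$ for the standard normal distribution function. Logarithms are natural.

A training set is $S=((s_i,x_i,y_i))_{i=1}^n$, with inputs $x_i\in\mathbb R^d$, labels $y_i\in[K]$, and optional side information $s_i$. Throughout, $V=\operatorname{span}(x_1,\dots,x_n)$. For an orthogonal matrix $U$, the set $US$ is obtained by replacing each $x_i$ with $Ux_i$.

A learner $\mathcal A$ maps $S$ to a random model $W$ in a standard Borel space. The model predicts a label $f(W,s,x)$, where $f$ is measurable. We write $q(S;x)$ for the distribution of this label over the learner's randomness, with the test side information $s$ held fixed.

**Definition 1 (Differential privacy).** $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for every event $E$ and all $S,S'$ that differ in one record.

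**Definition 2 (Equivariance).** $\mathcal A$ is equivariant if $q(US;Ux)=q(S;x)$ for all $S$, $s$, $x$ and all orthogonal $U$.

**DP-SGD.** Consider a network that reads $x$ through a linear first layer with isotropic Gaussian initialization. Rotating the inputs and the first-layer filters together preserves all outputs and rotates the gradients. It commutes with clipping and preserves the laws of the initialization and the injected noise. By induction on the steps, DP-SGD is equivariant for every width, depth, loss and number of steps.

Any other learner becomes equivariant, with the same privacy, if we draw a uniformly random $U$, train on $US$, and predict at $Ux$. Our lower bounds therefore apply to all learners on average over the orientation of the data.

**Definition 3 (Rare vectors and the tail norm).** A vector $w$ is *$k$-rare* if $\langle w,x_i\rangle\ne0$ for at most $k$ indices $i$. The *tail norm* of $v\in\mathbb R^d$ is
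$$
\|v\|_{S,k}=\inf\Big\{\sum_l\|w_l\|_2:\ \text{each } w_l \text{ is } k\text{-rare and } v-\sum_l w_l\perp V\Big\},
$$
where the sums are finite and $\inf\emptyset=\infty$.

This is a seminorm that may take the value $\infty$, and it depends on $v$ only through $P_Vv$. Its unit ball in $V$ is the convex hull of the $k$-rare vectors in $V$ of length at most one.

For the application we use the model of Xu and Chen (2025) and Zhang et al. (2026).

**Definition 4 (Class-dependent noise).** An example of class $y$ consists of a signal patch $u_y$ and a noise patch $\xi=A_y\zeta$, in uniformly random order. The coordinates of $\zeta$ are i.i.d., symmetric and sub-Gaussian with variance one. The noise is orthogonal to all the signals. Let $\mathcal D_y$ be the law of such an example.

Given a filter $w$ of a non-privately trained network with $A_y^\top w\neq0$, the *$L$-long-tailed distribution* $\mathcal T_y$ is $\mathcal D_y$ conditioned on $\langle w,\xi\rangle\ge L\|A_y^\top w\|_2$.

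In this model we let $\mathbb R^d$ be the orthogonal complement of the signals and take $x=\xi$. The signal patch and its position are side information. Rotations of $\mathbb R^d$ fix the signals, so DP-SGD on the CNN of Zhang et al. is equivariant.

## 4 Main Results

We first bound what a private learner can distinguish, then prove the converse, and finally turn to class-dependent noise. The general results use one form of overparameterization.

**Condition 1.** The test inputs are unit vectors with the same side information, and each is at distance at least $r>0$ from $V$.

Test inputs of any common length are covered by rescaling. Nothing is assumed about how $S$ was generated.

**Theorem 1 (Private predictions are Lipschitz in the tail norm).** *Let $\mathcal A$ be equivariant and $(\epsilon,\delta)$-DP. Let $S$ be any training set, let $k\ge1$, and put $\delta_k=ke^{k\epsilon}\delta$. Let $x,x'$ satisfy Condition 1, with $\Delta=\|x-x'\|_{S,k}<\infty$.*

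1. *If $d\ge\dim V+3$, then*
$$
\mathrm{TV}\big(q(S;x),q(S;x')\big)\le\frac{3\sinh(k\epsilon)+8n\delta_k}{r^2}\,\Delta+2n\delta_k .
$$
2. *If $0<\delta\le1/e$ and $d\ge\dim V+4\log(2/\delta)$, then*
$$
\mathrm{TV}\big(q(S;x),q(S;x')\big)\le\frac{63\log(1/\delta)}{r^3}\,\Delta+4n\delta_k .
$$

**Remark 1.** Group privacy says that a move along one $k$-rare direction changes the prediction by about $k\epsilon$ at most, whatever its length. Theorem 1 makes the change proportional to the length. Bounds for many short moves can then be added, even when their sum is correlated with every training input. Statement 2 stays informative for $k\epsilon$ up to a constant fraction of $\log(1/\delta)$.

For two equally likely classes whose test inputs satisfy Condition 1, any coupling $(x,x')$ of the classes gives test error at least $\frac12-\frac12\mathbb E\,\mathrm{TV}(q(S;x),q(S;x'))$.

The next theorem shows that distance in the tail norm can be used privately.

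**Theorem 2 (Converse).** *Let $0<\epsilon\le1$, $0<\delta\le1/e$, $k\ge8\log(1/\delta)/\epsilon+3$ and $\gamma>0$. Let $S$ be any training set. Let $X_1,X_2$ be nonempty compact sets of unit vectors such that $\|v_1-v_2\|_{S,k}>\gamma$ for all $v_1\in\operatorname{conv}X_1$ and $v_2\in\operatorname{conv}X_2$. Then some equivariant $(\epsilon,\delta)$-DP learner, trained on $S$, gives each $x\in X_y$ the label $y$ with probability at least*
$$
(1-\delta)\,\Phi\Big(\frac{\gamma\epsilon}{14\sqrt{\log(1/\delta)}}\Big).
$$

Call $(S,X_1,X_2)$ *$(\epsilon,\delta)$-separable* if there is an $(\epsilon,\delta)$-DP learner, equivariant or not, that succeeds in every orientation. That is, for every orthogonal $U$ and every $x\in X_y$, the learner trained on $US$ gives $Ux$ the label $y$ with probability at least $2/3$.

**Theorem 3 (Characterization).** *Let $S$ be any training set. Let $X_1,X_2$ be nonempty compact sets satisfying Condition 1 whose projections onto $V$ are convex, for example two single points. Put*
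$$
\gamma_k=\inf\{\|x-x'\|_{S,k}:x\in X_1,\ x'\in X_2\}.
$$
*Suppose $0<\epsilon\le1$, $\epsilon k\ge48+\log(nk)$ and $d\ge\dim V+9\epsilon k$.*

1. *If $\gamma_k\le r^3/(500\,\epsilon k)$, the instance is not $(\epsilon,e^{-2\epsilon k})$-separable.*
2. *If $\gamma_k\ge4\sqrt{k/\epsilon}$, the instance is $(\epsilon,e^{-\epsilon k/16})$-separable.*

**Remark 2 (Scope).** For constant $\epsilon$ and $r$, the two thresholds differ by $O(\log^{3/2}(1/\delta))$, with no further dependence on $n$, $d$ or the conditioning of $S$. For small $\epsilon$ the gap has an additional factor $1/\epsilon$. Convexity is used only in Statement 2.

The learner of Theorem 2 is private on all inputs, but it is designed for the given instance up to rotation. Its purpose is to show that Theorem 1 is nearly tight on each training set. We do not propose it as a practical method.

**Remark 3 (Privacy-utility trade-off).** For $k=1$ and $\epsilon\le1$, the dependence on $\epsilon$ and $r$ in Statement 1 of Theorem 1 is sharp up to $\sqrt{\log(1/\delta)}$. Write $\bar x_i=x_i/\|x_i\|_2$, and use Gaussian noise of scale $\sigma\asymp\sqrt{\log(1/\delta)}/\epsilon$.

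- Release a noisy signed sum of the $\bar x_i$. With suitable fixed signs, this distinguishes $x$ from $x'$ with advantage of order $\min\{1,\sigma^{-1}\sum_i|\langle\bar x_i,x-x'\rangle|\}$. By (1) below, this matches Statement 1 on every well-conditioned training set.
- For $n=1$, release a noisy tensor $\bar x_1^{\otimes m}$ and predict by the sign of its inner product with $x^{\otimes m}$. The prediction probability is $\Phi(\langle\bar x_1,x\rangle^m/\sigma)$. Its slope is of order $m/\sigma$ where $r^2\asymp1/m$.

We now return to Definition 4. Put $\Sigma_y=A_yA_y^\top$ and
$$
\omega=n\max_y\frac{\|\Sigma_y\|_F}{\operatorname{Tr}\Sigma_y}.
$$
The first inequality of Condition 1(a) in Zhang et al. (2026) implies $\omega=O(1/\log n)$.

**Theorem 4 (Test error under class-dependent noise).** *Let $S$ consist of $n$ independent examples from Definition 4, with $d\ge n+3$. Let $\mathcal A$ be equivariant and $(\epsilon,\delta)$-DP. Below, $C$ depends only on $\epsilon$ and the sub-Gaussian constant.*

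1. *(All covariances.) Let $\mathcal E$ be a set chosen using $S$ and any randomness independent of that of $\mathcal A$, with $\mathbb P_\zeta[A_y\zeta\in\mathcal E]\ge e^{-\beta}$. Draw $\xi=A_y\zeta$ conditioned on $\mathcal E$, and let $\xi^\circ$ be a uniformly random vector of the same length. Then*
$$
\mathbb E\,\mathrm{TV}\big(q(S;\xi),q(S;\xi^\circ)\big)\le C\Big(\omega\sqrt{1+\beta}+\frac{\omega(1+\beta)}n+n\delta\Big).
$$
2. *(Equal flat spectra.) Suppose that $\zeta$ is Gaussian and that each $\Sigma_y$ is the same multiple of some rank-$\nu$ projection, so $\omega=n/\sqrt\nu$. Let $0\le L\le n$ and $\eta=(1+L)\omega+n\delta$. The expected test errors satisfy*
$$
|\mathcal L_{\mathcal T_y}-\mathcal L_{\mathcal D_y}|\le C\eta .
$$
*If the signal patch of the test example is set to zero, then the averages of both errors over the $K$ classes are at least $1-1/K-C\eta$.*

**Remark 4 (Comparison with prior work).**

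1. *The failure is not specific to DP-SGD.* In Statement 2, let the ranges of the $A_y$ be mutually orthogonal, so that the noise correlation ratio is infinite. The non-private rule that copies the label of the example maximizing $|\langle\xi_i,\xi\rangle|$ has zero error once every class has appeared. On inputs without signal, every equivariant private learner stays near chance while $n\ll\sqrt\nu$ and $n\delta\ll1$.
2. *Atypical data lose their advantage.* Zhang et al. observed that increasing $L$ can stop improving their upper bound. Statement 2 proves the corresponding fact for the actual error, as long as $(1+L)\omega$ is small. This uses the pointwise form of Theorem 1, because $\mathcal T_y$ depends on the training noise.
3. *Where the disparity lies.* Zhang et al. infer from their two upper bounds that the error on $\mathcal T_y$ exceeds that on $\mathcal D_y$. In the setting of Statement 2, these errors agree up to $O(\eta)$. What privacy removes is the accuracy that non-private training obtains from the noise, and the loss falls on inputs whose signal is insufficient.

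## 5 Examples

We evaluate the tail norm on three kinds of training set.

**Rare subpopulations.** If $v$ is orthogonal to all but $m$ training inputs, then $\|v\|_{S,m}\le\|v\|_2$. For constant $r$ and $m\epsilon\le1$, the advantage from $v$ is $O(m\epsilon\|v\|_2)$, up to the terms in $\delta$. This is the frequency-based tail of Feldman (2020), with an additional factor for the strength of the feature.

**Linearly independent inputs.** Let $x_1^*,\dots,x_n^*$ be the dual basis in $V$. The $1$-rare vectors in $V$ are the multiples of the $x_i^*$, and $P_Vv=\sum_i\langle x_i,v\rangle x_i^*$. Hence
$$
\|v\|_{S,1}=\sum_{i=1}^n\frac{|\langle x_i,v\rangle|}{\operatorname{dist}\big(x_i,\operatorname{span}\{x_j:j\ne i\}\big)}.\tag{1}
$$
The noise that is unique to each example acts as a subpopulation of size one. The noise-based tail is therefore built from frequency-based tails by taking convex combinations.

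**Equal variance, opposite outcomes.** Let $u,e_0,e_1,\dots,e_n$ be orthonormal, with $n>2k$ even, and let $t>0$. Consider the test inputs $x_\pm=(e_0\pm u)/\sqrt2$.

- Let $S$ have inputs $tu+e_i$ for $1\le i\le n$. Each $e_i$ is $1$-rare and $u-t\sum_{i=1}^ne_i\perp V$. So $\|x_+-x_-\|_{S,1}\le\sqrt2\,nt$, and for small $t$ the two test inputs cannot be privately separated.
- Let $S'$ have inputs $tu\pm e_j$ for $1\le j\le n/2$. Any $k$-rare vector is orthogonal to both members of some pair, and hence to $u$. So $\|x_+-x_-\|_{S',k}=\infty$. For $k$ as in Theorem 2, the test inputs are separated almost perfectly for every $t>0$.

Every input in both sets has the same component along $u$. For small $t$, this direction has the smallest nonzero variance in $S'$. The variance of a feature therefore does not determine whether it survives private training.

## 6 Conclusion

We have given a description of the long tail that depends only on the training inputs. It is the convex hull of the directions that involve at most about $\log(1/\delta)/\epsilon$ examples. Equivariant private learners cannot resolve differences well inside this set, and for constant $\epsilon$ they can resolve any given difference well outside it.

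Three cases remain open: closing the factor $1/\epsilon$ on arbitrary training sets, finding a matching criterion for non-convex class regions, and treating training sets that span the whole space.

## Impact Statement

This work is theoretical. It identifies accuracy losses on atypical inputs that no tuning of an equivariant private algorithm can remove, which may help in assessing the fairness of private models.

## A Key Lemmas

Let $\mathbb S$ be the unit sphere of a Euclidean space of dimension $D\ge4$, with its uniform probability measure. Let $G_j$ be the associated Gegenbauer polynomial of degree $j$, normalized by $G_j(1)=1$. For $F\in L^2(\mathbb S)$, let $F^{(j)}$ be its component in the spherical harmonics of degree $j$.

**Lemma 1.** *Let $|\rho|<1$.*

*(i) If $(\theta,\varphi)$ is uniform among pairs in $\mathbb S$ with inner product $\rho$, and $F,\psi\in L^2(\mathbb S)$, then*
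$$
\mathbb E[F(\varphi)\psi(\theta)]=\sum_{j\ge0}G_j(\rho)\langle F^{(j)},\psi^{(j)}\rangle .
$$

*(ii) If $D=4$, then $|G_j'(\rho)|\le2/(1-\rho^2)$ for all $j$.*

*(iii) $|G_j(\rho)|\le e^{-j(1-\rho^2)/4}+2e^{-(D-1)/4}$.*

*Proof.* For polynomials, (i) is the Funk–Hecke formula (Atkinson and Han, 2012, Chapter 2). Both marginals of $(\theta,\varphi)$ are uniform and $|G_j|\le1$, so both sides extend continuously to $L^2$.

For $D=4$ we have $G_j(\cos t)=\frac{\sin((j+1)t)}{(j+1)\sin t}$. Differentiating gives
$$
\sin^2t\;G_j'(\cos t)=\cos t\;G_j(\cos t)-\cos((j+1)t),
$$
which proves (ii).

For (iii), Laplace's integral (same reference) states that $G_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,z)^j$, where $z$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$. The base has squared modulus $1-(1-\rho^2)(1-z^2)\le1$. This is at most $1-(1-\rho^2)/2$ when $z^2\le1/2$. The spherical cap bound (Ball, 1997, Lemma 2.2) gives $\mathbb P[z^2>1/2]\le2e^{-(D-1)/4}$. ∎

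**Lemma 2.** *Let $(\mu_\theta)_{\theta\in\mathbb S}$ be a probability kernel to a standard Borel space, with $\mu_\theta(E)\le e^{\epsilon'}\mu_{\theta'}(E)+\delta'$ for all $\theta,\theta',E$. Put $\bar\mu=\mathbb E_\theta\mu_\theta$. There is a jointly measurable $\psi_W(\theta)\in[e^{-\epsilon'},e^{\epsilon'}]$ such that, for every $\theta$ and every measurable $F$ with values in $[0,1]$,*
$$
\Big|\int F\,d\mu_\theta-\int F(W)\psi_W(\theta)\,\bar\mu(dW)\Big|\le\delta' .
$$

*Proof.* Averaging the hypothesis gives $\mu_\theta(E)\le e^{\epsilon'}\bar\mu(E)+\delta'$ and $\bar\mu(E)\le e^{\epsilon'}\mu_\theta(E)+\delta'$. Take a jointly measurable density of the absolutely continuous part of $\mu_\theta$ with respect to $\bar\mu$, and clip it to $[e^{-\epsilon'},e^{\epsilon'}]$ to obtain $\psi$.

The positive part of the signed measure $\mu_\theta-\psi(\theta)\bar\mu$ has mass $\sup_E(\mu_\theta(E)-e^{\epsilon'}\bar\mu(E))\le\delta'$. Its negative part has mass $\sup_E(e^{-\epsilon'}\bar\mu(E)-\mu_\theta(E))\le\delta'$. The claim follows. ∎

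We also use Bernstein's inequality. If a polynomial $\pi$ of degree at most $m$ satisfies $|\pi|\le1$ on $[-\rho_1,\rho_1]$, then $|\pi'(\rho)|\le m/\sqrt{\rho_1^2-\rho^2}$ for $|\rho|<\rho_1$.

## B Lower Bound Analysis

Fix $\mathcal A$, $S$ and $k$ as in Theorem 1, and a set of labels $Y\subseteq[K]$. Orthogonal maps that fix $V$ pointwise leave $S$ unchanged. By equivariance, for a unit vector $x$, the probability $q(S;x)(Y)$ depends only on $p=P_Vx$. Call it $Q(p)$.

### B.1 Dependence on one rare coordinate

**Lemma 3.** *Let $\theta_0\in V$ be a $k$-rare unit vector and $H=V\cap\theta_0^\perp$. Let $h\in H$ with $\|h\|_2<1$, and put $R=(1-\|h\|_2^2)^{1/2}$. For every integer $D$ with $4\le D\le d-\dim V+1$, there are coefficients $c_j$ with $\sum_{j\ge1}|c_j|\le\frac12\sinh(k\epsilon)$ such that*
$$
\Big|Q(h+R\rho\,\theta_0)-\sum_{j\ge0}c_jG_j(\rho)\Big|\le\delta_k\qquad\text{for all }|\rho|<1 .
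$$

*Proof.* Choose a $D$-dimensional subspace $N\subseteq H^\perp$ containing $\theta_0$, and let $\mathbb S$ be its unit sphere. For $\theta\in\mathbb S$, let $S_\theta$ be obtained from $S$ by the replacement
$$
x_i\ \longmapsto\ P_Hx_i+\langle x_i,\theta_0\rangle\,\theta .
$$
Then $S_{\theta_0}=S$. Since $\theta_0$ is $k$-rare, any two of these sets differ in at most $k$ records. By group privacy, the laws $\mu_\theta$ of $\mathcal A(S_\theta)$ satisfy the hypothesis of Lemma 2 with $\epsilon'=k\epsilon$ and $\delta'=\delta_k$.

For $\varphi\in\mathbb S$, put $F_W(\varphi)=\mathbf 1\{f(W,s,h+R\varphi)\in Y\}$. Suppose $\langle\theta,\varphi\rangle=\rho$. Take an orthogonal map that fixes $N^\perp$ pointwise and sends $\theta$ to $\theta_0$. It sends $S_\theta$ to $S$, and it sends $h+R\varphi$ to a unit vector whose projection onto $V$ is $h+R\rho\theta_0$. Equivariance gives
$$
Q(h+R\rho\,\theta_0)=\int F_W(\varphi)\,\mu_\theta(dW).
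$$

Apply Lemma 2, average over all pairs $(\theta,\varphi)$ with inner product $\rho$, and use Lemma 1(i). This gives the stated approximation with
$$
c_j=\int\langle F_W^{(j)},\psi_W^{(j)}\rangle\,\bar\mu(dW).
$$
For each $W$, Cauchy–Schwarz bounds $\sum_{j\ge1}|\langle F_W^{(j)},\psi_W^{(j)}\rangle|$ by the product of the standard deviations of $F_W$ and $\psi_W$. These functions take values in $[0,1]$ and $[e^{-k\epsilon},e^{k\epsilon}]$, so the product is at most $\frac12\sinh(k\epsilon)$. This bound also justifies exchanging the sum and the integral. ∎

**Lemma 4.** *Let $p\in V$ and let $w\in V$ be $k$-rare. Suppose $1-\|p\|_2^2\ge\kappa$ and $1-\|p+w\|_2^2\ge\kappa$, with $\kappa>0$. Under the hypotheses of Statements 1 and 2 of Theorem 1, respectively,*
$$
|Q(p+w)-Q(p)|\le\frac{\sinh(k\epsilon)}{\kappa}\|w\|_2+2\delta_k,\tag{2}
$$
$$
|Q(p+w)-Q(p)|\le\frac{12\log(1/\delta)}{\kappa^{3/2}}\|w\|_2+4\delta_k.\tag{3}
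$$

*Proof.* Assume $w\ne0$ and put $\theta_0=w/\|w\|_2$. In the notation of Lemma 3, write $p=h+R\rho\theta_0$ and $p+w=h+R\rho'\theta_0$. Let $g(t)=Q(h+Rt\theta_0)$ and $a=\kappa/R^2$.

We have $|\rho-\rho'|=\|w\|_2/R$. Since $1-\|h+Rt\theta_0\|_2^2=R^2(1-t^2)$, we also have $1-t^2\ge a$ for all $t$ between $\rho$ and $\rho'$.

For (2), take $D=4$. Lemma 3 and Lemma 1(ii) give
$$
|g(\rho)-g(\rho')|\le\frac{\sinh(k\epsilon)}a|\rho-\rho'|+2\delta_k .
$$
Now use $|\rho-\rho'|/a=R\|w\|_2/\kappa$ and $R\le1$.

For (3), we may assume $\delta_k\le1/4$. Take $D=d-\dim V+1$, $m=\lfloor8\log(1/\delta)/a\rfloor$ and $\rho_1=\sqrt{1-a/2}$. By Lemma 1(iii) and the assumption on $d$, we have $|G_j(t)|\le2\delta$ for $j>m$ and $|t|\le\rho_1$. So the polynomial $\pi=\sum_{j\le m}c_jG_j$ satisfies
$$
|g-\pi|\le\delta_k+\delta\sinh(k\epsilon)\le2\delta_k\quad\text{on }[-\rho_1,\rho_1].
$$
Since $g$ takes values in $[0,1]$, it follows that $|\pi-\frac12|\le1$ on this interval. Between $\rho$ and $\rho'$ we have $\rho_1^2-t^2\ge a/2$. Bernstein's inequality then gives
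$$
|\pi'(t)|\le m\sqrt{2/a}\le12\log(1/\delta)\,a^{-3/2}.
$$
Finally, $|\rho-\rho'|\,a^{-3/2}=R^2\|w\|_2\,\kappa^{-3/2}\le\|w\|_2\,\kappa^{-3/2}$. ∎

### B.2 Proof of Theorem 1

Let $p=P_Vx$ and $p'=P_Vx'$. If $p=p'$ there is nothing to prove. Otherwise, take any representation of $x'-x$ as in Definition 3. Projecting onto $V$ preserves rarity and does not increase lengths, so we may assume $p'-p=\sum_lw_l$ with nonzero $k$-rare $w_l\in V$.

We may also assume that there are at most $n$ terms. If there are more, there is a nontrivial relation $\sum_lt_lw_l=0$. Choose its sign so that $\sum_lt_l\|w_l\|_2\le0$, which forces some $t_l<0$. Replace each $w_l$ with $(1+\lambda t_l)w_l$, and increase $\lambda$ from zero until a term vanishes. The sum is unchanged and the total length does not increase.

Put $\Lambda=\sum_l\|w_l\|_2$ and $T=\lceil4\Lambda/r^2\rceil$. Move from $p$ to $p'$ in $T$ rounds, adding the vectors $w_l/T$ one at a time in each round.

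Each round starts on the segment $[p,p']$, where the norm is at most $\sqrt{1-r^2}$. It stays within distance $r^2/4$ of its starting point. So every visited point $\tilde p$ satisfies
$$
1-\|\tilde p\|_2^2\ge r^2-\frac{r^2}2-\frac{r^4}{16}\ge\frac{r^2}3 .
$$
There are at most $nT\le n(1+4\Lambda/r^2)$ steps, of total length $\Lambda$. Summing (2) with $\kappa=r^2/3$ gives
$$
|Q(p)-Q(p')|\le\frac{3\sinh(k\epsilon)}{r^2}\Lambda+2n\delta_k\Big(1+\frac{4\Lambda}{r^2}\Big).
$$

Under the hypotheses of Statement 2, if $\Lambda\le r^2/4$ then $T=1$, and summing (3) gives
$$
|Q(p)-Q(p')|\le\frac{63\log(1/\delta)}{r^3}\Lambda+4n\delta_k .
$$
If $\Lambda>r^2/4$, the right side exceeds one, so the inequality still holds.

Taking the infimum over representations and the maximum over $Y$ proves both statements. ∎

## C Converse Analysis

### C.1 Proof of Theorem 2

Write $\ell=\log(1/\delta)$. For $I\subseteq[n]$, let $P_I$ be the projection onto $\operatorname{span}\{x_i:i\in I\}$.

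**A stable separator.** Let $\mathcal B$ be the convex hull of the $k$-rare vectors in $V$ of length at most one. It is compact, because the $k$-rare vectors form a finite union of subspaces. By assumption, the compact convex set $\mathcal C=P_V(\operatorname{conv}X_1-\operatorname{conv}X_2)$ is disjoint from $\gamma\mathcal B$. Strict separation gives $b\in V$ with
$$
\min_{v\in\mathcal C}\langle b,v\rangle>\gamma\max_{w\in\mathcal B}\langle b,w\rangle\ge0 .
$$
Scale $b$ so that the left side equals $\gamma$. Then there is a threshold $t$ with $\langle b,x\rangle\ge t+\gamma/2$ on $X_1$ and $\langle b,x\rangle\le t-\gamma/2$ on $X_2$. Also, $\langle b,w\rangle\le\|w\|_2$ for all $k$-rare $w\in V$.

If $|I|\ge n-k$, the vector $w=b-P_Ib$ is $k$-rare, and $\|w\|_2^2=\langle b,w\rangle\le\|w\|_2$. Hence
$$
\|b-P_Ib\|_2\le1\quad\text{whenever }|I|\ge n-k.\tag{4}
$$

**The learner.** For each $J\subseteq[n]$, fix coefficients with $P_Jb=\sum_{i\in J}\alpha_i^Jx_i$. Given any training set $S'$ with inputs $x_i'$, let $J(S')$ be a largest index set $J$ such that
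$$
\langle x_i',x_j'\rangle=\langle x_i,x_j\rangle\quad\text{for all }i,j\in J,
$$
with ties broken by a fixed order on subsets. Define
$$
M(S')=n-|J(S')|,\qquad b(S')=\sum_{i\in J(S')}\alpha_i^{J(S')}x_i' .
$$

Put $\tau=2\ell/\epsilon$ and $\sigma=7\sqrt\ell/\epsilon$. If $M(S')+\mathrm{Lap}(2/\epsilon)>\tau$, output a fixed constant classifier. Otherwise output $W=b(S')+\mathcal N(0,\sigma^2I_d)$, which predicts label 1 when $\langle W,x\rangle>t$ and label 2 otherwise.

The set $J(S')$ depends only on the Gram matrix, $b(US')=Ub(S')$, and the noise is isotropic. So the learner is equivariant.

**Privacy.** Let $S'$ and $S''$ differ only in record $i_0$, and write $J'=J(S')$ and $J''=J(S'')$. Removing $i_0$ from an admissible index set for one gives an admissible set for the other, so $|M(S')-M(S'')|\le1$.

If either value exceeds $2\tau+1$, then both exceed $2\tau$. Each run then outputs the constant classifier with probability at least $1-\delta/2$, and the privacy inequality holds.

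Otherwise put $I=(J'\cap J'')\setminus\{i_0\}$, so that $n-|I|\le4\tau+3\le k$. Equality of Gram matrices gives orthogonal maps $U',U''$ with $U'x_i=x_i'$ on $J'$ and $U''x_i=x_i''$ on $J''$. Thus
$$
b(S')=U'P_{J'}b,\qquad b(S'')=U''P_{J''}b,\qquad U'P_Ib=U''P_Ib .
$$
Since $P_{J'}b-P_Ib=P_{J'}(b-P_Ib)$, and likewise for $J''$, inequality (4) gives $\|b(S')-b(S'')\|_2\le2$.

For $\epsilon'<1$, Gaussian noise of scale greater than $2\sqrt{2\log(1.25/\delta)}/\epsilon'$ makes two vectors at distance at most 2 $(\epsilon',\delta)$-indistinguishable (Dwork and Roth, 2014, Theorem A.1). Our $\sigma$ meets this requirement for $\epsilon'=\epsilon/2$, because $\ell\ge1$. The Laplace test is $(\epsilon/2,0)$-DP, and composition gives $(\epsilon,\delta)$.

**Accuracy.** On $S$ itself, $M(S)=0$ and $b(S)=b$. The test passes with probability $1-\delta/2$. For a unit vector $x$, we then have $\langle W,x\rangle\sim\mathcal N(\langle b,x\rangle,\sigma^2)$. Each point of $X_1\cup X_2$ is therefore labeled correctly with conditional probability at least $\Phi(\gamma/(2\sigma))$. ∎

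### C.2 Proof of Theorem 3

For Statement 1, suppose the instance is separable with $\delta=e^{-2\epsilon k}$. After a uniformly random rotation, as in Section 3, the learner is equivariant and still succeeds. So $\mathrm{TV}(q(S;x),q(S;x'))\ge1/3$ for all $x\in X_1$ and $x'\in X_2$.

Choose a pair with $\|x-x'\|_{S,k}\le r^3/(400\epsilon k)$. Since $9\epsilon k\ge4\log(2/\delta)$, Statement 2 of Theorem 1 applies. It bounds the same distance by
$$
\frac{126}{400}+4nke^{-\epsilon k}\le0.315+4e^{-48}<\frac13,
$$
a contradiction.

For Statement 2, the tail norm depends only on projections onto $V$, and these are convex. So the convex hulls of $X_1$ and $X_2$ are also at distance $\gamma_k$. Apply Theorem 2 with $\delta=e^{-\epsilon k/16}\le e^{-3}$ and $\gamma=3.5\sqrt{k/\epsilon}$. Its requirement $k\ge k/2+3$ holds, and the success probability is at least $(1-e^{-3})\Phi(1)>2/3$. Equivariance extends this to every orientation. ∎

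## D Test Error Analysis

We may assume $\omega\le1/2$ and $n\delta\le1$, since otherwise the claims are trivial. Write $t_y=\operatorname{Tr}\Sigma_y$ and $\bar\xi=\xi/\|\xi\|_2$. We condition on the training labels throughout.

### D.1 Proof of Statement 1 in Theorem 4

**The training set.** Cauchy–Schwarz gives
$$
\operatorname{Tr}(\Sigma_y\Sigma_{y'})\le(\omega/n)^2\,t_yt_{y'} .\tag{5}
$$
By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), $\|A_y\zeta\|_2^2-t_y$ has sub-exponential norm at most $C\|\Sigma_y\|_F\le C\omega t_y/n$. By Chebyshev's inequality and a union bound, the event
$$
\mathcal G_0=\{\|\xi_i\|_2^2\ge t_{y_i}/2\text{ for all }i\}
$$
fails with probability at most $C\omega^2/n$. By (5),
$$
\mathbb E\Big[\mathbf 1_{\mathcal G_0}\sum_{i\ne j}\langle\bar\xi_i,\bar\xi_j\rangle^2\Big]\le4\omega^2 .
$$

Let $\mathcal G$ be the event that $\mathcal G_0$ holds and this sum is at most $1/4$. Markov's inequality gives $\mathbb P[\mathcal G^c]\le C\omega^2$. On $\mathcal G$, the Gram matrix of the $\bar\xi_i$ has all eigenvalues at least $1/2$. In particular, each $\bar\xi_i$ is at distance at least $1/\sqrt2$ from the span of the others.

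For a unit vector $v$, put $B(v)=\sum_i|\langle\bar\xi_i,v\rangle|$. On $\mathcal G$, formula (1) and the eigenvalue bound give
$$
\|v\|_{S,1}\le\sqrt2\,B(v),\qquad\|P_Vv\|_2^2\le2B(v)^2 .
$$
If $B(\bar\xi)$ and $B(\bar\xi^\circ)$ are both at most $1/2$, Condition 1 holds after rescaling, with $r^2=1/2$. Statement 1 of Theorem 1 with $k=1$ then gives
$$
\mathrm{TV}\big(q(S;\xi),q(S;\xi^\circ)\big)\le C\big(B(\bar\xi)+B(\bar\xi^\circ)+n\delta\big).\tag{6}
$$
If either exceeds $1/2$, then (6) holds trivially for $C\ge2$.

**The test noise.** Condition on $S$ and $\mathcal E$. Conditioning $\zeta$ on an event of probability at least $e^{-\beta}$ multiplies tail probabilities by at most $e^\beta$. Integrating the tails, a variable of sub-Gaussian norm $\lambda$ has conditional absolute mean at most $C\lambda\sqrt{1+\beta}$. For sub-exponential norm $\lambda$, the bound is $C\lambda(1+\beta)$.

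The second fact and Markov's inequality give
$$
\mathbb P\big[\|\xi\|_2^2<t_y/2\big]\le C\omega(1+\beta)/n .
$$
The variable $\langle\bar\xi_i,A_y\zeta\rangle$ has sub-Gaussian norm at most $C\|A_y^\top\bar\xi_i\|_2$. By (5),
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\|A_y^\top\bar\xi_i\|_2^2\big]\le2(\omega/n)^2t_y .
$$
Summing over $i$,
$$
\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1\{\|\xi\|_2^2\ge t_y/2\}\,B(\bar\xi)\big]\le C\omega\sqrt{1+\beta}.
$$
Finally, $\mathbb E[\mathbf 1_{\mathcal G}B(\bar\xi^\circ)]\le n/\sqrt d\le\omega$, because $t_y\le\sqrt d\,\|\Sigma_y\|_F$.

Take expectations in (6), and bound the total variation distance by one on the two exceptional events. This proves the statement. ∎

### D.2 Proof of Statement 2 in Theorem 4

The event defining $\mathcal T_y$ has probability $\Phi(-L)$, so we may take $\beta\le C(1+L)^2$. Since $L\le n$, Statement 1 shows that replacing $\xi$ with $\xi^\circ$ changes the expected error on $\mathcal T_y$ by at most $C\eta$. Taking $\beta=0$ gives the same conclusion on $\mathcal D_y$. After this replacement, the two test distributions differ only in the law of $\|\xi\|_2$.

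Up to a common scale factor, $\|\xi\|_2^2=\chi^2_{\nu-1}+z^2$ with independent terms. Here $z$ is standard normal under $\mathcal D_y$, and is conditioned on $z\ge L$ under $\mathcal T_y$. Neither law depends on $y$, $S$ or the filter.

Since $\omega\le1/2$, we have $\nu\ge4$. The density of $\chi^2_{\nu-1}$ is unimodal and bounded by $C/\sqrt\nu$, so a shift by $a$ changes its law by at most $C|a|/\sqrt\nu$ in total variation. As $\mathbb E[z^2\mid z\ge L]\le C(1+L^2)$, the two laws of $\|\xi\|_2$ are within total variation distance
$$
\frac{C(1+L^2)}{\sqrt\nu}=\frac{C(1+L^2)\,\omega}n\le C\eta .
$$
This proves $|\mathcal L_{\mathcal T_y}-\mathcal L_{\mathcal D_y}|\le C\eta$.

If the signal patch is zero, then after the replacement the test example is independent of $S$ and has the same law for every class. The probabilities of predicting the correct label therefore sum to one over the $K$ classes, and the average error is $1-1/K$. Undoing the replacement costs at most $C\eta$. ∎
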